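\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A batch-size threshold for estimating Pauli observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pauli shadow tomography asks for $\tr(P\rho)$, to error $\eps$, for every $P$ in a set $A$ of $n$-qubit Pauli strings. For protocols that measure $c$ copies at a time, the master theorem of Chen, Gong, and Ye bounds the sample complexity through a minimax $\chi^2$-divergence. Its upper and lower bounds differ by a factor $2^{O(c)}\log|A|$ and an additive term. The explicit lower bound they derive decays as $1/(c^3\eps^4)$, and exponentially once $c\gg1/\eps$.

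We determine the dependence on $c$ for sets that are far from commuting. These include all sets of size at least $2^{(1+\Omega(1))n}$, random sets, and Majorana monomials of fixed degree.
\begin{itemize}
\item We compute the minimax divergence for even $c$, up to an error polynomially small in $|A|$. Bell sampling on disjoint pairs attains it.
\item The sample complexity is $\Theta(\log|A|/\eps^4)$, with constants independent of $c$.
\end{itemize}
Both statements hold for $\eps\ge|A|^{-\gamma}$ and $2\le c\le\gamma\log|A|/\eps^2$, where $\gamma>0$ is a small constant. Known protocols use only $O(\log^2|A|/\eps^2)$ copies when $c$ is a large multiple of $\log|A|/\eps^2$. So at high precision the sample complexity has a threshold in $c$, which we locate up to a constant factor. For arbitrary $A$ and unrestricted $c$-copy measurements, we also reduce the factor $2^{O(c)}$ to $O(c^2)$ when $c\le1/\eps^2$.
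\end{abstract}

\tableofcontents

\section{Introduction}

Joint measurements on several copies of a quantum state can save samples, but each additional copy must be stored coherently. We study this tradeoff for the following task. Here $\cP_n$ is the set of $4^n-1$ non-identity Pauli strings on $n$ qubits.

\begin{problem}[Pauli shadow tomography]\label{prob}
A set $A\subseteq\cP_n$ with $|A|\ge2$ is given. From copies of an unknown state $\rho$, output estimates of $\tr(P\rho)$, $P\in A$, that with probability at least $2/3$ are all accurate to within $\eps$.
\end{problem}

A \emph{$c$-copy protocol} measures a fresh batch $\rho^{\otimes c}$ in each round. Its measurements are arbitrary and adaptively chosen, and only classical data passes between rounds. Let $N_c(A,\eps)$ be the least number of copies with which such a protocol solves Problem~\ref{prob}.

With $c=1$, exponentially many copies can be necessary~\cite{HKP21,CCHL}. With $c=2$, Bell sampling followed by sign recovery uses $O(\log|A|/\eps^4)$ copies~\cite{HKP21,CGY,KGKB}. With large batches, recent algorithms for general shadow tomography use $O(\log^2|A|/\eps^2)$ copies~\cite{JHL,GPSTW}. Two questions remain about the range in between.

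\medskip
\noindent\textbf{(1) The power of one round.} The master theorem of Chen, Gong, and Ye~\cite{CGY} describes $N_c$ by a minimax problem over a single $c$-copy measurement. The description is tight up to $\log|A|$ for constant $c$, but its guarantee deteriorates exponentially with $c$.
\begin{center}
\emph{What is the value of this minimax problem, and does it determine $N_c$ when $c$ is large?}
\end{center}
Theorems~\ref{thm:delta} and~\ref{thm:master} answer this for sets that are far from commuting.

\medskip
\noindent\textbf{(2) From $1/\eps^4$ to $1/\eps^2$.} A batch contains $\binom c2$ pairs of copies, and Bell sampling uses only $c/2$ of them. One might hope to use all pairs and obtain a rate near $1/(c\eps^4)$. The lower bound of~\cite{CGY}, of order $1/(c^3\eps^4)$, leaves room for this.
\begin{center}
\emph{How large must a batch be before any protocol improves on Bell sampling?}
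\end{center}
We show that it must contain $\Omega(\log|A|/\eps^2)$ copies (Corollary~\ref{cor:sets}).

\section{Our results}

Throughout, $0<\eps\le1/10$ and $\theta=3\eps$. Put $\rho_0=I/2^n$ and $\rho_P=(I+\theta P)/2^n$. For a POVM $M$ on $c$ copies, let $\chi^2_M(P)$ be the $\chi^2$-divergence of its outcome distribution on $\rho_P^{\otimes c}$ from its outcome distribution on $\rho_0^{\otimes c}$.

\subsection{Master theorem for large batches}

For unrestricted $c$-copy measurements, the master theorem~\cite[Theorem 1]{CGY} concerns
\[
\delta_c(A)=\min_\pi\ \sup_M\ \E_{P\sim\pi}\,\chi_M^2(P),
\]
where $\pi$ ranges over distributions on $A$. It states that
\begin{equation}\label{eq:old}
\Omega\Bigl(\frac{c}{\delta_c(A)}\Bigr)\le N_c(A,\eps)\le \frac{2^{O(c)}\log|A|}{\delta_c(A)}+O\Bigl(\frac{\log|A|}{\eps^4}\Bigr).
\end{equation}
Our bounds use a parameter that is small when $A$ is far from commuting.

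\begin{definition}\label{def:beta}
A \emph{weighting} is a symmetric function $w:A\times A\to[-1,1]$ with $w(P,Q)=1$ whenever $P$ and $Q$ commute. With $P,Q,R,R'$ drawn independently from $\pi$, set
\[
\beta(\pi)=\max\Bigl\{\Pr[P=Q],\ \min_w\E\bigl[w(P,R)\,w(R,Q)\,w(Q,R')\,w(R',P)\bigr]\Bigr\},
\]
and set $\beta(A)=\min_\pi\beta(\pi)$.
\end{definition}

Always $1/|A|\le\beta(A)\le1$. A commuting set has $\beta(A)=1$, while $\beta(\cP_n)=\Theta(4^{-n})$.

\begin{theorem}[Value of the minimax problem]\label{thm:delta}
There is an absolute constant $C_0$ such that, for every $A$ and every $c\ge1$,
\[
(1+\theta^4)^{\lfloor c/2\rfloor}\ \le\ 1+\delta_c(A)\ \le\ (1+\theta^4)^{c/2}+C_0\,\theta^{-2}e^{5c\theta^2}\beta(A)^{1/56}.
\]
\end{theorem}

The left side is the value of Bell sampling on disjoint pairs. For even $c$, no measurement exceeds this value by more than the error term. Exponential growth of that term in $c\theta^2$ is unavoidable: measuring the most likely string on every copy gives $\delta_c(A)\ge((1+\theta^2)^c-1)/|A|$.

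\begin{theorem}[Master theorem for large batches]\label{thm:master}
There is an absolute constant $\gamma>0$ with the following property. Let $\beta=\beta(A)$, and suppose that $\eps\ge\beta^\gamma$ and $2\le c\le\gamma\ln(1/\beta)/\eps^2$. Then $\ln(1+\delta_c(A))=\Theta(c\eps^4)$ and
\[
\Omega\Bigl(\frac{c\,\log(1/\beta)}{\ln(1+\delta_c(A))}\Bigr)\le N_c(A,\eps)\le O\Bigl(\frac{c\,\log|A|}{\ln(1+\delta_c(A))}\Bigr).
\]
Equivalently, $N_c(A,\eps)$ lies between $\Omega(\log(1/\beta)/\eps^4)$ and $O(\log|A|/\eps^4)$.
\end{theorem}

For $c\le1/\eps^4$ the denominators are $\Theta(\delta_c(A))$. Compared with~\eqref{eq:old}, the factor $2^{O(c)}$ then becomes $O(c)$, the additive term disappears, and the lower bound gains a logarithm. The lower bound applies a fortiori to every restricted family of $c$-copy measurements.

Without any hypothesis on $\beta(A)$, a much simpler argument gives a weaker improvement of~\eqref{eq:old}.

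\begin{proposition}\label{prop:all}
For every $A$ and every $c\ge2$, $N_c(A,\eps)=O\bigl(c^2e^{c\theta^2}\log|A|/\delta_c(A)\bigr)$.
\end{proposition}

\subsection{Applying the master theorem}

The bounds in Theorem~\ref{thm:master} match whenever $\beta(A)$ is polynomially small in $|A|$.

\begin{corollary}\label{cor:sets}
Fix $a>0$ and suppose $\beta(A)\le|A|^{-a}$. If $\eps\ge|A|^{-a\gamma}$ and $2\le c\le a\gamma\ln|A|/\eps^2$, then
\[
N_c(A,\eps)=\Theta(\log|A|/\eps^4),
\]
with constants depending only on $a$. The hypothesis on $\beta(A)$ holds for:
\begin{enumerate}
\item every set with $|A|\ge2^{(1+a)n}$, such as $\cP_n$ and $\{X,Y,Z\}^{\otimes n}$ with $a=1/2$;
\item a uniformly random set of any size $m$, with $a=1/2$, except with probability at most $20/\sqrt m$;
\item pairwise anticommuting sets, with $a=1$;
\item the Majorana monomials of degree $q\le n$ on $n$ fermionic modes, with $a=1/(2q)$.
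\end{enumerate}
\end{corollary}

The rate $O(\log^2|A|/\eps^2)$ of~\cite{JHL,GPSTW} is attainable with batches of $O(\log|A|/\eps^2)$ copies; see~\cite[Table 2]{Li}. Hence, when $1/\eps^2\gg\log|A|$, the range of $c$ in Corollary~\ref{cor:sets} is optimal up to a constant. The sample complexity stays flat from $c=2$ until $c$ is of order $\log|A|/\eps^2$. It then falls by a factor $\Omega(1/(\eps^2\log|A|))$ while $c$ grows by only a constant factor.

Some lower limit on $\eps$ is needed, because single-copy protocols beat Bell sampling for $\cP_n$ when $\eps\ll2^{-n/2}$. Our last result covers every precision, at the cost of a factor $n$.

\begin{theorem}\label{thm:alleps}
Let $\gamma$ be the constant of Theorem~\ref{thm:master}. If $2\le c\le\min\{\gamma n/(2\eps^2),\,2^{\gamma n/2}\}$, then
\[
\Omega(N^*)\le N_c(\cP_n,\eps)\le O(nN^*),\qquad\text{where}\quad N^*=\min\Bigl\{\frac{2^n}{\sqrt c\,\eps^2},\ \frac1{\eps^4}\Bigr\}.
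\]
\end{theorem}

The corresponding lower bound in~\cite{CGY} is $\Omega(\min\{2^n/(c\eps^2),\,e^{-6c\eps}/(c^3\eps^4)\})$.

\section{Overview of techniques}

\paragraph{Even intersections.} For $S\subseteq[c]$, let $P^S$ act as $P$ on the copies in $S$ and as the identity elsewhere. The likelihood ratio of an outcome is an expectation value of $\sum_S\theta^{|S|}P^S$. Orthogonality bounds the contribution of the pairs $S$ to $\chi^2$ by $\binom c2\theta^4$, and commuting sets attain this bound. To reach $c\theta^4/2$ we must use noncommutativity.

When $P$ and $Q$ anticommute, $P^S$ and $Q^T$ commute exactly when $|S\cap T|$ is even. So one can measure all the $P^S$ with $S$ in a self-dual binary code, and Bell sampling is the simplest example. The second moment of the likelihood ratio is then a weight enumerator of the code. Our task is to bound an arbitrary POVM, which has no code attached to it.

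\paragraph{A substitute for the code.} From a POVM we build a linear functional $\Phi$ on matrices $K=(K_{ST})$ indexed by subsets of $[c]$. Up to small errors, it has three properties. It is nonnegative on positive semidefinite matrices, it is at most $1$ on projections, and it is unchanged by the \emph{flip} $K_{ST}\mapsto(-1)^{|S\cap T|}K_{ST}$. The errors are proportional to the Frobenius norm of $K$, with no factor counting the subsets involved. This is what lets $c$ be as large as $\log|A|/\eps^2$.

\paragraph{Flip and take the absolute value.} The divergence is controlled by the value of $\Phi$ at a tensor power of a $2\times2$ matrix. We alternately flip the matrix and replace it by its absolute value, in a suitably rescaled basis. Up to the errors, neither step decreases $\Phi$, and both preserve tensor powers. The iteration can be solved exactly. Its limit is $(1+\theta^4)^{c/2}$ times the identity, to which the bound for projections applies.

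\paragraph{The logarithmic factor.} The parameter $\beta$ is stable under conditioning. Our bound on the average of $\chi^2_M(P)$ therefore holds, up to a constant in the exponent, for all but a polynomially small fraction of individual strings $P$. A stopped second moment argument then shows that identifying $P$ takes $\Omega(\log(1/\beta)/\eps^4)$ copies.

\section*{Future directions}

\paragraph{Other sets and measurement families.} For general $A$ and $c\le1/\eps^2$, a gap of $c\log|A|$ remains between Proposition~\ref{prop:all} and the lower bound in~\eqref{eq:old}. Our upper bounds use Bell measurements, so they do not improve~\cite{CGY} for families that exclude them.

\paragraph{Constants and logarithms.} Our constant $\gamma$ is very small, and we have not optimized it. Above the threshold, we do not close the gap between $\log|A|/\eps^2$ and $\log^2|A|/\eps^2$.

\section{Related work}

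\paragraph{Shadow tomography with few copies at a time.} Shadow tomography is due to Aaronson~\cite{Aar}. We take the states $\rho_P$ and the learning tree viewpoint from~\cite{HKP21,CCHL}, and the quantity $\delta_c$ from~\cite{CGY}. The closest later result that we know is due to Li~\cite{Li}, who proves an $\Omega(\log m/\eps^4)$ lower bound for \emph{two-copy} protocols on certain lists of $m\ge\eps^{-2}$ Pauli strings. Building on~\cite{NTGK}, Li also shows that some lists of general observables need batches of size $\Omega(\log m)$ for polylogarithmic sample complexity at constant accuracy. Chen, Gong, and Zhou~\cite{CGZ} treat precisions below an instance-dependent threshold, where $c$-copy measurements gain at most a factor $O(c)$ over single-copy ones. None of these results excludes a gain over Bell sampling that is polynomial in $c$.

\paragraph{State tomography.} For full tomography the benefit of batches is gradual: $c$ copies at a time save a factor $\sqrt c$, until the collective rate is reached~\cite{CLL,PSW,KLMR}. The first term of $N^*$ in Theorem~\ref{thm:alleps} is an instance of this known effect. Our contribution to that theorem is the second term.

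\paragraph{Commutation graphs and codes.} The freedom to choose $w$ on anticommuting pairs is borrowed from the Lov\'asz number. That parameter is used to bound sums of squared expectation values in~\cite{HO,ACKK}, where set systems with even intersections arise from Majorana monomials. Kominers~\cite{Kom} shows that direct sums of length-two repetition codes are extremal among self-dual binary codes. His result gives $\sum_{S\in\mathcal C}x^{|S|}\le(1+x^2)^{c/2}$ for every such code $\mathcal C$ of length $c$. Lemma~\ref{lem:key} can be viewed as an extension of this inequality to arbitrary measurements. Our proof does not use it.

\section{Preliminaries}

We write $C$ for an absolute constant that may change between occurrences. The operator norm is $\|\cdot\|$, as is the Euclidean norm of a vector, and the Frobenius norm is $\|\cdot\|_F$. On $c$ copies we use the normalized trace $\tau=2^{-cn}\tr$ and the norms $\|O\|_p=\tau(|O|^p)^{1/p}$.

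\subsection{Known protocols}

Besides the lower bound in~\eqref{eq:old}, we use the following results.

\begin{fact}[\cite{CGY}; for (b) see also \cite{KGKB}]\label{fact:cgy}
Let $\delta_A=\min_\pi\max_{\psi}\E_{P\sim\pi}\bra\psi P\ket\psi^2$, where $\psi$ ranges over pure states. Problem~\ref{prob} can be solved
\textup{(a)} with $O(\log|A|/(\eps^2\delta_A))$ single-copy measurements, and
\textup{(b)} with $O(\log|A|/\eps^4)$ measurements of at most two copies each.
\end{fact}

One $c$-copy measurement with $c\ge2$ can run several consecutive steps of either protocol, wasting at most one copy. So a protocol from Fact~\ref{fact:cgy} that uses $N$ copies gives $N_c\le2N+c$.

\begin{fact}[\cite{PSW}]\label{fact:keyl}
There is a measurement of $\rho^{\otimes c}$ whose output $\hat\rho$ satisfies $\E\hat\rho=\rho$ and, for every Hermitian $O$,
$\operatorname{Var}[\tr(O\hat\rho)]\le C\bigl(\tr(O^2\rho)/c+\tr(O^2)/c^{3/2}\bigr)$.
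\end{fact}

\subsection{Polynomials in Pauli strings}

For a real vector $f$ and a real matrix $K$ indexed by subsets of $[c]$, put
\[
f(P)=\sum_Sf_SP^S,\qquad K(P,Q)=\sum_{S,T}K_{ST}P^SQ^T,\qquad K^\flat_{ST}=(-1)^{|S\cap T|}K_{ST}.
\]
We say that $f$ or $K$ has \emph{degree at most $k$} if its nonzero entries involve only sets of size at most $k$. The operator $f(P)$ is Hermitian. If $K$ is symmetric, then $K(P,Q)^\dagger=K(Q,P)$.

\begin{lemma}\label{lem:hyper}
Let $P,Q\in\cP_n$ be distinct, and let $f$ and $K$ have degree at most $k$. Then
\[
\|f(P)\|_2=\|f\|,\quad \|f(P)\|_4^2\le3^k\|f\|^2,\quad \|K(P,Q)\|_2=\|K\|_F,\quad\|K(P,Q)\|_4\le3^k\|K\|_F.
\]
\end{lemma}

\begin{proof}
The operators $P^SQ^T$ are distinct Pauli strings up to phase, so they are orthonormal for $\tau$. This gives both equalities.

Bonami's lemma~\cite[Section 9.1]{OD} says that $\E h^4\le9^l(\E h^2)^2$ for a polynomial $h$ of degree at most $l$ in independent uniform signs. Under $\tau$, the commuting operators $P^{\{i\}}$ are such signs. This gives the bound on $\|f(P)\|_4$.

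Finally, expand $\|K(P,Q)\|_4^4$ over quadruples $(S_i,T_i)_{i\le4}$. The trace in a term vanishes unless $S_1\triangle\cdots\triangle S_4=T_1\triangle\cdots\triangle T_4=\emptyset$, and then it has modulus $1$. Thus $\|K(P,Q)\|_4^4\le\E h^4$ for $h(y,z)=\sum_{S,T}|K_{ST}|\prod_{i\in S}y_i\prod_{i\in T}z_i$. Apply Bonami's lemma with $l=2k$.
\end{proof}

\subsection{Measurements}

Refining a POVM cannot decrease $\chi^2_M(P)$. To bound this quantity from above, we may therefore take $M=\{2^{cn}p_s\ket{\psi_s}\bra{\psi_s}\}_s$, with unit vectors $\psi_s$ and a probability distribution $p$. Writing $\E_s$ for expectation over $p$, we have
\begin{equation}\label{eq:complete}
\E_s\ket{\psi_s}\bra{\psi_s}=I/2^{cn}.
\end{equation}
Given $M$ and $\pi$, define
\[
J(f)=\E_{P\sim\pi}\E_s\bra{\psi_s}f(P)\ket{\psi_s}^2 .
\]
Then $\sqrt J$ is a seminorm, and $J(f)\le\|f\|^2$ by~\eqref{eq:complete} and Lemma~\ref{lem:hyper}.

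Let $e_j$ be the indicator vector of the sets of size $j$, and let $r=\sum_{j=0}^c\theta^je_j$. We write $r_{\le k}$ and $r_{>k}$ for the corresponding parts of this sum. Since $r(P)=(I+\theta P)^{\otimes c}$, the likelihood ratio of outcome $s$ is $\bra{\psi_s}r(P)\ket{\psi_s}$. Hence
\begin{equation}\label{eq:chiJ}
\E_{P\sim\pi}\chi^2_M(P)=J(r)-1=J(r_{>0}),\qquad J(r)\le(1+\theta^2)^c.
\end{equation}

\section{One round of \texorpdfstring{$c$}{c}-copy measurement}

We first prove the lower bound in Theorem~\ref{thm:delta}. A Bell measurement on two copies has likelihood ratio $1\pm\theta^2$, with equally likely signs under $\rho_0^{\otimes2}$. Its second moment is $1+\theta^4$, and second moments multiply over disjoint pairs.

The rest of this section proves the upper bound, in the following form.

\begin{theorem}\label{thm:round}
For every $c\ge1$, every $c$-copy POVM $M$, and every distribution $\pi$ on $A$,
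\[
1+\E_{P\sim\pi}\chi^2_M(P)\le(1+\theta^4)^{c/2}+C_0\,\theta^{-2}e^{5c\theta^2}\beta(\pi)^{1/56}.
\]
\end{theorem}

Fix $\pi$ and a rank-one POVM $M$, and write $\beta=\beta(\pi)$.

\subsection{Block operators}

For a symmetric matrix $K$ and a symmetric function $u:A\times A\to[-1,1]$, define a Hermitian operator on $\mathbb C^A\otimes\mathbb C^{2^{cn}}$ by
\[
[K]_u=\sum_{P\ne Q}\sqrt{\pi_P\pi_Q}\;u(P,Q)\,\ket P\bra Q\otimes K(P,Q).
\]
For an operator $O$ on this space with blocks $O_{PQ}$, let $\|O\|_2^2=\sum_{P,Q}\|O_{PQ}\|_2^2=2^{-cn}\tr(O^\dagger O)$. Lemma~\ref{lem:hyper} gives
\begin{equation}\label{eq:blocknorm}
\|[K]_u\|_2\le\bigl(\E_{P,Q\sim\pi}u(P,Q)^2\bigr)^{1/2}\,\|K\|_F.
\end{equation}
Squaring $[K]_u$ has nearly the same effect as squaring $K$ and $u$ separately.

\begin{lemma}\label{lem:square}
Let $K$ be symmetric of degree at most $k$, and let $v(P,Q)=\E_{R\sim\pi}\,u(P,R)u(R,Q)$. Then
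\[
\bigl\|[K]_u^2-[K^2]_v\bigr\|_2\le7\cdot9^k\sqrt\beta\,\|K\|_F^2.
\]
\end{lemma}

\begin{proof}
Assume $\|K\|_F=1$. The $(P,Q)$ block of the difference is $\sqrt{\pi_P\pi_Q}\,\E_R[u(P,R)u(R,Q)E_{PRQ}]$, where
\[
E_{PRQ}=\one[R\notin\{P,Q\}]\,K(P,R)K(R,Q)-\one[P\ne Q]\,(K^2)(P,Q).
\]
The squared norm of the difference is therefore at most $\E_{P,Q,R,R'}|\tau(E_{PRQ}^\dagger E_{PR'Q})|$. H\"older's inequality and Lemma~\ref{lem:hyper} give $\|E_{PRQ}\|_2\le9^k+1\le2\cdot9^k$.

Call $(P,Q,R,R')$ \emph{generic} if no nonempty subproduct of these four strings is proportional to $I$. For a generic quadruple the strings are distinct, so
\[
E_{PRQ}=\sum_{S,T}\sum_{U\ne V}K_{SU}K_{VT}\,P^SR^{U\triangle V}Q^T,
\]
and similarly for $E_{PR'Q}$. Consider any term of $E_{PRQ}^\dagger E_{PR'Q}$. On a copy in the nonempty set $U\triangle V$, it acts by a product that contains $R$ exactly once. By genericity that product is traceless. Thus $\tau(E_{PRQ}^\dagger E_{PR'Q})=0$.

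It remains to bound the probability of a non-generic quadruple. No single string equals $I$. For any fixed string $G$, Cauchy--Schwarz gives $\Pr[PQ\propto G]\le\sum_P\pi_P^2\le\beta$. So each of the $11$ subproducts with at least two factors is proportional to $I$ with probability at most $\beta$. The squared norm is at most $11\beta\cdot4\cdot81^k\le49\cdot81^k\beta$.
\end{proof}

\subsection{The functional attached to a measurement}

For each outcome $s$, let $g_s\in\mathbb R^A$ be a real unit vector, to be chosen later. Define
\[
\omega=\E_s\,\ket{g_s}\bra{g_s}\otimes\ket{\psi_s}\bra{\psi_s},\qquad\av O=\tr(\omega O),\qquad\Phi(K)=\av{[K]_1},
\]
where $1$ denotes the constant function. The operator $\omega$ is a state, and $\omega\preceq I\otimes I/2^{cn}$ by~\eqref{eq:complete}. Hence every Hermitian $O$ satisfies
\begin{equation}\label{eq:state}
\av O^2\le\av{O^2}\le\|O\|_2^2.
\end{equation}
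Apply the first inequality to $[K]_u$, and then both inequalities to $[K]_u^2-[K^2]_v$. In the setting of Lemma~\ref{lem:square}, this gives
\begin{equation}\label{eq:star}
\av{[K]_u}^2\le\av{[K^2]_v}+7\cdot9^k\sqrt\beta\,\|K\|_F^2.
\end{equation}

Next, let $f$ have degree at most $k$, and put $H_s=\sum_P\sqrt{\pi_P}\,g_s(P)f(P)$. Separating the terms $P=Q$ in $H_s^2$, we get
\[
\E_s\|H_s\psi_s\|^2=\Phi(ff^{\mathsf T})+\Bigl\langle\sum_P\pi_P\ket P\bra P\otimes f(P)^2\Bigr\rangle .
\]
By~\eqref{eq:state}, the last term is at most $(\sum_P\pi_P^2\|f(P)\|_4^4)^{1/2}$. Lemma~\ref{lem:hyper} then yields
\begin{equation}\label{eq:rankone}
0\le\E_s\|H_s\psi_s\|^2\le\Phi(ff^{\mathsf T})+3^k\sqrt\beta\,\|f\|^2.
\end{equation}

\begin{lemma}\label{lem:phi}
Let $\Delta=6\cdot3^k\beta^{1/6}$. For every choice of the vectors $g_s$ and every symmetric $K$ of degree at most $k$:
\begin{enumerate}
\item[(a)] $|\Phi(K)|\le\|K\|_F$;
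\item[(b)] $|\Phi(K)-\Phi(K^\flat)|\le\Delta\|K\|_F$;
\item[(c)] if $K\succeq0$, then $\Phi(K)\ge-\Delta\|K\|_F$;
\item[(d)] if $K$ is an orthogonal projection, then $\Phi(K)\le1+\Delta\|K\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Combine~\eqref{eq:blocknorm} and~\eqref{eq:state}.

(b) The symmetric matrix $L=(K-K^\flat)/2$ is supported on pairs with $|S\cap T|$ odd, and $\|L\|_F\le\|K\|_F$. If $P$ and $Q$ anticommute, then $L(P,Q)=-L(Q,P)$. Because $g_s$ is real, the blocks $(P,Q)$ and $(Q,P)$ then make opposite contributions to $\av{[L]_u}$, for any symmetric $u$. So only the values of $u$ on commuting pairs matter, and $\Phi(L)=\av{[L]_w}$ for every weighting $w$.

Take $u=w$ to be the minimizer in Definition~\ref{def:beta}. Then $\E\,v(P,Q)^2$ is the four-cycle average in that definition, which is at most $\beta$. By~\eqref{eq:star}, \eqref{eq:state} and~\eqref{eq:blocknorm},
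\[
\Phi(L)^2\le\sqrt\beta\,\|L^2\|_F+7\cdot9^k\sqrt\beta\,\|L\|_F^2\le8\cdot9^k\sqrt\beta\,\|K\|_F^2.
\]
Thus $2|\Phi(L)|\le\Delta\|K\|_F$.

(c) Assume $\|K\|_F=1$. Split the spectral decomposition as $K=K'+K''$, where $K'$ contains the eigenvalues larger than $\beta^{1/3}$. Both parts have degree at most $k$. We have $\tr K'\le\beta^{-1/3}$ and $\|(K'')^2\|_F\le\beta^{1/3}$. Applying~\eqref{eq:rankone} to the eigenvectors in $K'$ gives
\[
\Phi(K')\ge-3^k\sqrt\beta\,\tr K'\ge-3^k\beta^{1/6}.
\]
By~\eqref{eq:star} with $u=v=1$ and by part (a), $\Phi(K'')^2\le\beta^{1/3}+7\cdot9^k\sqrt\beta\le8\cdot9^k\beta^{1/3}$. Hence $\Phi(K)\ge-4\cdot3^k\beta^{1/6}$.

(d) Since $K^2=K$, inequality~\eqref{eq:star} with $u=v=1$ gives $\Phi(K)^2\le\Phi(K)+\Delta^2\|K\|_F^2$. This implies the claim.
\end{proof}

\subsection{An iteration on \texorpdfstring{$2\times2$}{2x2} matrices}

Index $2\times2$ matrices by the subsets $\emptyset,\{1\}$. The flip then negates the bottom right entry, and $(G^{\otimes c})^\flat=(G^\flat)^{\otimes c}$. For symmetric $G$, write $|G|=\sqrt{G^2}$.

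\begin{lemma}\label{lem:iter}
For $0<x<1$, let
\[
G_0=\begin{pmatrix}1&x\\x&x^2\end{pmatrix},\qquad G_{t+1}=|G_t^\flat|,\qquad G_\infty=\sqrt{1+x^2}\begin{pmatrix}1&0\\0&x\end{pmatrix}.
\]
Then $\|G_t\|_F=\|G_\infty\|_F=1+x^2$ and $\|G_t-G_\infty\|_F\le2e^{-2x^2t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Both operations preserve the Frobenius norm. Write $G_t=a_tI+z_tZ+y_tX$, so that $a_0=(1+x^2)/2$, $z_0=(1-x^2)/2$ and $y_0=x$. Then $G_t^\flat=z_tI+a_tZ+y_tX$, with eigenvalues $z_t\pm\sqrt{a_t^2+y_t^2}$. If $a_t>z_t>0$, these have opposite signs, and taking the absolute value gives
\[
a_{t+1}=\sqrt{a_t^2+y_t^2},\qquad z_{t+1}=\frac{z_ta_t}{a_{t+1}},\qquad y_{t+1}=\frac{z_ty_t}{a_{t+1}}.
\]
So $a_t$ increases, $z_t$ decreases, and $a_t>z_t>0$ holds for all $t$. Moreover $0<y_t\le(z_0/a_0)^t\le e^{-2x^2t}$.

The quantities $a_tz_t=(1-x^4)/4$ and $a_t^2+z_t^2+y_t^2=(1+x^2)^2/2$ do not depend on $t$. They determine the diagonal entries $a_t\pm z_t$, and we obtain
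\[
G_t=\begin{pmatrix}\sqrt{1+x^2-y_t^2}&y_t\\y_t&\sqrt{x^2(1+x^2)-y_t^2}\end{pmatrix}.
\]
Each entry differs from the corresponding entry of $G_\infty$ by at most $y_t$.
\end{proof}

We now run this iteration inside $\Phi$.

\begin{lemma}\label{lem:key}
Let $0<x<1$, and let $\cF$ be a family of subsets of $[c]$, each of size at most $k$. If $f_S=x^{|S|/2}\one[S\in\cF]$, then
\[
J(f)\le(1+x^2)^{c/2}+C\beta^{1/7}x^{-2}(3/x)^ke^{2cx^2}.
\]
\end{lemma}

\begin{proof}
Let $D$ be the diagonal matrix with entries $x^{-|S|/2}\one[S\in\cF]$. Put $K_t=DG_t^{\otimes c}D$ for $0\le t\le\infty$. These matrices have degree at most $k$ and Frobenius norm at most $b:=x^{-k}(1+x^2)^c$. The endpoints are
\[
K_0=ff^{\mathsf T},\qquad K_\infty=(1+x^2)^{c/2}\,\Pi_\cF,
\]
where $\Pi_\cF$ is the coordinate projection onto $\cF$.

Choose $g_s$ proportional to the real vector $(\sqrt{\pi_P}\bra{\psi_s}f(P)\ket{\psi_s})_P$, or arbitrarily if that vector is zero. Then $J(f)=\E_s\bra{\psi_s}H_s\ket{\psi_s}^2\le\E_s\|H_s\psi_s\|^2$. Since $\|f\|^2=\|K_0\|_F\le b$, inequality~\eqref{eq:rankone} gives
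\[
J(f)\le\Phi(K_0)+\Delta b.
\]
Next, $(G_t^\flat)^{\otimes c}\preceq|(G_t^\flat)^{\otimes c}|=G_{t+1}^{\otimes c}$, and the flip commutes with multiplication by $D$. So $K_{t+1}-K_t^\flat$ is positive semidefinite, with Frobenius norm at most $2b$. Parts (b) and (c) of Lemma~\ref{lem:phi} give
\[
\Phi(K_t)\le\Phi(K_t^\flat)+\Delta b\le\Phi(K_{t+1})+3\Delta b.
\]
Replacing the tensor factors one at a time shows that $\|K_t-K_\infty\|_F\le2cb\,e^{-2x^2t}$. Parts (a) and (d) therefore give
\[
\Phi(K_t)\le(1+x^2)^{c/2}+\Delta b+2cb\,e^{-2x^2t}.
\]
Altogether, for every integer $t\ge0$,
\[
J(f)\le(1+x^2)^{c/2}+b\bigl((3t+2)\Delta+2ce^{-2x^2t}\bigr).
\]
Take $t=\lceil\ln(1/\beta)/(2x^2)\rceil$. Then $(3t+2)\Delta\le Cx^{-2}3^k\beta^{1/7}$, and $2ce^{-2x^2t}\le2c\beta\le2x^{-2}e^{cx^2}\beta$. The lemma follows from $b\le x^{-k}e^{cx^2}$.
\end{proof}

\subsection{Summing over degrees}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
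Let $\Lambda=(1+\theta^4)^{c/2}$, and let $k\ge0$ be the largest integer with $\theta^k\ge\beta^{1/28}$.

For the low degrees, apply Lemma~\ref{lem:key} with $x=\theta^2$ to all sets of size at most $k$. Then $f=r_{\le k}$. As $\theta<1/3$, we have $(3/x)^k\le\theta^{-3k}\le\beta^{-3/28}$. Thus
\begin{equation}\label{eq:low}
\sqrt{J(r_{\le k})}\le\sqrt\Lambda+C\beta^{1/56}\theta^{-2}e^{c\theta^2}.
\end{equation}

For each $j>k$, apply Lemma~\ref{lem:key} with $x=2\theta$ to the sets of size exactly $j$. Then $f=(2\theta)^{j/2}e_j$, so
\[
J(\theta^je_j)=(\theta/2)^jJ(f)\le(\theta/2)^je^{2c\theta^2}+C\beta^{1/7}\theta^{-2}(3/4)^je^{8c\theta^2}.
\]
Sum the square roots over $j>k$ and use $\theta^{k+1}<\beta^{1/28}$. This gives
\begin{equation}\label{eq:high}
\sqrt{J(r_{>k})}\le C\beta^{1/56}\theta^{-1}e^{4c\theta^2}.
\end{equation}

By~\eqref{eq:low} and~\eqref{eq:high}, $\sqrt{J(r)}-\sqrt\Lambda\le C\beta^{1/56}\theta^{-2}e^{4c\theta^2}$. By~\eqref{eq:chiJ}, $\sqrt{J(r)}+\sqrt\Lambda\le2e^{c\theta^2/2}$. Hence $J(r)-\Lambda\le C_0\beta^{1/56}\theta^{-2}e^{5c\theta^2}$, and~\eqref{eq:chiJ} completes the proof.
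\end{proof}

\section{Pauli shadow tomography with \texorpdfstring{$c$}{c}-copy protocols}

In this section we prove Theorem~\ref{thm:master}, Proposition~\ref{prop:all}, and Corollary~\ref{cor:sets}.

\subsection{Lower bound}

Assume the hypotheses of Theorem~\ref{thm:master}, and let $\pi$ attain $\beta=\beta(A)$. The hypotheses give
\[
\theta^{-1}\le\beta^{-\gamma},\qquad e^{5c\theta^2}\le\beta^{-45\gamma},\qquad\beta\le10^{-1/\gamma}.
\]
We fix $\gamma\le10^{-4}$ so small that the last inequality forces $2C_0\beta^{1/112-51\gamma}\le1$. Then, for $1\le j\le c$,
\begin{equation}\label{eq:smallerr}
(1+\theta^4)^{j/2}+C_0\theta^{-2}e^{5j\theta^2}\beta^{1/112}\le e^{j\theta^4/2}+\theta^4/2\le e^{j\theta^4}.
\end{equation}
Together with Theorem~\ref{thm:delta}, this proves $\ln(1+\delta_c(A))=\Theta(c\eps^4)$.

For a POVM $M$ on $j$ copies, where $1\le j\le c$, define the set of \emph{exceptional} strings
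\[
B_M=\{P\in A:\ 1+\chi^2_M(P)>e^{j\theta^4}\}.
\]

\begin{lemma}\label{lem:exceptional}
Every such $M$ has $\pi(B_M)\le\beta^{1/8}$.
\end{lemma}

\begin{proof}
Suppose not, and let $\pi'$ be $\pi$ conditioned on $B_M$. The four-cycle average in Definition~\ref{def:beta} equals $\tr W^4$ for the symmetric matrix $W_{PQ}=\sqrt{\pi_P\pi_Q}\,w(P,Q)$. Conditioning replaces $W$ by a principal submatrix divided by $\pi(B_M)$, and passing to a principal submatrix cannot increase the Schatten $4$-norm. The collision probability grows by at most a factor $\pi(B_M)^{-2}$. Hence $\beta(\pi')\le\beta/\pi(B_M)^4\le\beta^{1/2}$.

Theorem~\ref{thm:round} and~\eqref{eq:smallerr} now give $1+\E_{P\sim\pi'}\chi^2_M(P)\le e^{j\theta^4}$. This contradicts the definition of $B_M$.
\end{proof}

The next lemma implies the lower bound in Theorem~\ref{thm:master}. It also allows the batch sizes to be chosen adaptively.

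\begin{lemma}\label{lem:tree}
Suppose a protocol measures batches of at most $c$ copies and uses at most $N\le\ln(1/\beta)/(32\theta^4)$ copies on every run. On input $\rho_P$ with $P\sim\pi$, the probability that all its estimates are $\eps$-accurate is at most $\beta^{1/40}$.
\end{lemma}

\begin{proof}
By averaging, we may fix the protocol's internal randomness. The protocol is then a tree with a POVM at each internal node. At each leaf, let $\hat P$ be a string with the largest estimate. Since $\tr(Q\rho_P)=3\eps\cdot\one[Q=P]$, accurate estimates imply $\hat P=P$.

For each $P$, prune the tree by stopping at the first node whose POVM $M$ has $P\in B_M$, before $M$ is performed. Let $\mathcal E_P$ be the event that the run stops in this way or ends with $\hat P=P$. This event contains the success event for input $\rho_P$, and it is determined by the leaf reached in the pruned tree. Let $L_P$ be the likelihood ratio of that leaf under $\rho_P$ against $\rho_0$.

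At an internal node of the pruned tree that measures $j$ copies, the one-step likelihood ratio has second moment at most $e^{j\theta^4}$ under $\rho_0$. Induction from the leaves gives $\E_{\rho_0}L_P^2\le e^{N\theta^4}$. By Cauchy--Schwarz,
\[
\Pr\nolimits_{\rho_P}[\mathcal E_P]^2\le e^{N\theta^4}\Pr\nolimits_{\rho_0}[\mathcal E_P].
\]
Under $\rho_0$, the path in the original tree is independent of $P$ and contains at most $N$ measurements. Lemma~\ref{lem:exceptional} and a union bound give
\[
\E_{P\sim\pi}\Pr\nolimits_{\rho_0}[\mathcal E_P]\le N\beta^{1/8}+\max_P\pi_P\le(N+1)\beta^{1/8}.
\]
Finally, $N+1\le\theta^{-4}e^{N\theta^4}$ and $e^{N\theta^4}\le\beta^{-1/32}$. By Jensen's inequality, the square of the success probability is at most $\beta^{1/8-1/16-4\gamma}\le\beta^{1/20}$.
\end{proof}

\subsection{Upper bounds}

Fact~\ref{fact:cgy}(b) gives $N_c(A,\eps)=O(\log|A|/\eps^4+c)$. Under the hypotheses of Theorem~\ref{thm:master} we have $c\le\ln|A|/\eps^2$, because $\beta\ge1/|A|$. This completes the proof of that theorem.

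\begin{proof}[Proof of Proposition~\ref{prop:all}]
Let $\pi$ attain $\delta_A$. Let $\sigma_s$ be the average of the $c$ one-copy marginals of $\psi_s$, so that
\begin{equation}\label{eq:marginal}
\bra{\psi_s}e_1(P)\ket{\psi_s}=c\,\tr(P\sigma_s).
\end{equation}
By convexity, $J(e_1)\le c^2\delta_A$. Also $J(r_{>1})\le(1+\theta^2)^c-1-c\theta^2\le c^2\theta^4e^{c\theta^2}$. So~\eqref{eq:chiJ} gives
\[
\delta_c(A)\le4c^2e^{c\theta^2}\max\{\theta^2\delta_A,\theta^4\}.
\]
The better of the two protocols in Fact~\ref{fact:cgy} gives $N_c=O(\log|A|/\max\{\theta^2\delta_A,\theta^4\}+c)$. The first term is within the claimed bound by the last display. So is the second, since $\delta_c(A)\le e^{c\theta^2}$.
\end{proof}

\subsection{Calculation for specific Pauli sets}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
The bound on $N_c$ follows from Theorem~\ref{thm:master}. For the examples, let $\pi$ be uniform on $A$, let $m=|A|$, and let $W=w/m$ as in Lemma~\ref{lem:exceptional}.

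(1) Let $w=-1$ on anticommuting pairs. On all $4^n$ strings, these signs form a Hadamard matrix, of norm $2^n$. Hence $\tr W^4\le\|W\|^2\|W\|_F^2\le4^n/m^2$. Since also $1/m\le4^n/m^2$,
\begin{equation}\label{eq:dense}
\beta(\pi)\le4^n/m^2.
\end{equation}
If $m\ge2^{(1+a)n}$, this is at most $4^{-an}\le m^{-a}$.

(2) Use the same $w$, and let $m_0=4^n-1$. Let $\mu$ be the average of the four-cycle product over quadruples of distinct elements of $\cP_n$. Four uniform draws from $\cP_n$ contain a repetition with probability at most $6/m_0$. So~\eqref{eq:dense}, applied to $\cP_n$, gives $\mu\le2/m_0+12/m_0$. Four distinct draws from a random $m$-set are uniform among distinct quadruples. Therefore $\E_A\tr W^4\le14/m_0+6/m\le20/m$. Now apply Markov's inequality.

(3) Let $w=0$ on anticommuting pairs. Then $\tr W^4=m^{-3}$, so $\beta(A)=1/m$.

(4) The monomials containing $q-1$ fixed Majorana operators anticommute pairwise. There are $2n-q+1\ge\sqrt{2n}$ of them, while $|A|\le(2n)^q$. Apply (3) to the uniform distribution on this subset.
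\end{proof}

\section{All Pauli strings at every precision}

We now prove Theorem~\ref{thm:alleps}. Let $d=2^n$ and let $\pi$ be uniform on $\cP_n$. By~\eqref{eq:dense}, $\beta(\pi)\le2^{-n}$. The next lemma is the Pauli form of the $\sqrt c$ bound from state tomography~\cite{CLL,KLMR}. We include a short proof.

\begin{lemma}\label{lem:degone}
If $c\le d$, then $J(e_1)=O(c^{3/2}/d)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:marginal} and $\sum_P\tr(P\sigma_s)^2\le d\tr(\sigma_s^2)\le d\|\sigma_s\|$, it suffices to show that $\E_s\,c\|\sigma_s\|=O(\sqrt c)$.

For a unit vector $\phi\in\mathbb C^d$, let $O_\phi$ be the sum of the projections $\ket\phi\bra\phi$ on the $c$ individual copies. Then $c\|\sigma_s\|=\max_\phi\bra{\psi_s}O_\phi\ket{\psi_s}$. Let $\Pi_l$ project onto the span of all vectors that are symmetric on some set of $l$ copies. The eigenspaces of $O_\phi$ with eigenvalue at least $l$ are spanned by product vectors with $l$ factors equal to $\phi$, so they lie in the range of $\Pi_l$. Thus $O_\phi\preceq\sum_{l=1}^c\Pi_l$ for every $\phi$. By~\eqref{eq:complete}, $\E_s\,c\|\sigma_s\|\le\sum_l\tau(\Pi_l)$.

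Counting dimensions gives
\[
\tau(\Pi_l)\le\binom cl\binom{d+l-1}{l}d^{-l}\le\frac{(2c)^l}{(l!)^2}\le\Bigl(\frac{2e^2c}{l^2}\Bigr)^l.
\]
This is at most $2^{-l}$ for $l\ge6\sqrt c$, and $\tau(\Pi_l)\le1$ for all $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alleps}]
If $\eps\ge2^{-\gamma n}$, then Theorem~\ref{thm:master} applies and gives the lower bound.

Otherwise $c\theta\le3$ and $c\theta^2\le1$, so $J(r_{>2})\le\|r_{>2}\|^2\le(c\theta^2)^3\le9c\theta^4$. Apply Lemma~\ref{lem:key} to the sets of size two, with $x=c^{-1/2}$. It gives
\[
J(e_2)/c\le\sqrt e+Cc^2\,2^{-n/7}=O(1),
\]
since $c^2\le2^{\gamma n}$. With Lemma~\ref{lem:degone} and~\eqref{eq:chiJ}, we obtain $\delta_c(\cP_n)=O(c^{3/2}\theta^2/d+c\theta^4)$. The lower bound in~\eqref{eq:old} now gives $N_c=\Omega(N^*)$.

For the upper bound, Fact~\ref{fact:cgy}(b) gives $N_c=O(n/\eps^4)$. Fact~\ref{fact:keyl} gives, in one round, unbiased estimates of all the $\tr(P\rho)$ with variance $O(d/c^{3/2})$. Average $O(d/(c^{3/2}\eps^2))$ rounds, and take the median of $O(n)$ such averages. A union bound over $\cP_n$ shows that $O(nd/(\sqrt c\,\eps^2))$ copies suffice.
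\end{proof}

\begin{thebibliography}{99}
\bibitem{Aar} S. Aaronson. Shadow tomography of quantum states. STOC 2018.
\bibitem{ACKK} E. R. Anschuetz, C.-F. Chen, B. T. Kiani, and R. King. Strongly interacting fermions are non-trivial yet non-glassy. arXiv:2408.15699.
\bibitem{CGZ} Senrui Chen, W. Gong, and S. Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952.
\bibitem{CCHL} Sitan Chen, J. Cotler, H.-Y. Huang, and J. Li. Exponential separations between learning with and without quantum memory. arXiv:2111.05881.
\bibitem{CGY} Sitan Chen, W. Gong, and Q. Ye. Optimal tradeoffs for estimating Pauli observables. arXiv:2404.19105.
\bibitem{CLL} Sitan Chen, J. Li, and A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. STOC 2024.
\bibitem{GPSTW} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Pretty good shadow tomography. arXiv:2610.06781.
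\bibitem{HO} M. B. Hastings and R. O'Donnell. Optimizing strongly interacting fermionic Hamiltonians. STOC 2022.
\bibitem{HKP21} H.-Y. Huang, R. Kueng, and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. \emph{Phys. Rev. Lett.} 126, 190505 (2021).
\bibitem{JHL} F. G. Jeronimo, Q. Huang, and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.
\bibitem{KLMR} U. Keskin, J. Luo, M. Majid, and M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
\bibitem{KGKB} R. King, D. Gosset, R. Kothari, and R. Babbush. Triply efficient shadow tomography. \emph{PRX Quantum} 6, 010336 (2025).
\bibitem{Kom} S. D. Kominers. Majorization and Gaussian-mass maximality for Construction-A lattices from binary self-dual codes. arXiv:2606.03482.
\bibitem{Li} D. Li. The one and the many: Polynomial-time shadow tomography. arXiv:2612.32995.
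\bibitem{NTGK} J. N\"oller, V. T. Tran, M. Gachechiladze, and R. Kueng. An infinite hierarchy of multi-copy quantum learning tasks. Preprint, 2025.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PSW} A. Pelecanos, J. Spilecki, and J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv:2510.07788.
\end{thebibliography}

\end{document}
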